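# Algorithmic Learning for Steganography: A Dichotomy for Proper Learning of Generalized k-term DNF Formulas from Positive Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst, Liśkiewicz and Reischuk proved that, for fixed $k$, $k$-term DNF formulas can be learned properly and without false positives from $q$-bounded positive samples. We extend this theorem to terms built from arbitrary linear equations over $\mathbb F_2$, with fewer samples and a weaker condition on the distribution. This is exactly as far as the terms can be enriched: for every finite constraint language that is not affine, already two terms require exponentially many uniform samples. For ordinary DNF we also extend the theorem to all product distributions and their locally bounded perturbations.

## 1 Introduction

A steganographer has to produce documents that carry a secret message and still pass as ordinary traffic. If she knows only the type of the channel and can draw documents from it, she must first learn which documents are admissible [16]. This learning problem has three special features. The channel supplies only *positive samples*. The hypothesis must have *no false positives*, since one impossible document gives her away. Finally, the learner should be *proper*, so that its output has a form into which messages can be embedded.

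DNF formulas with few terms meet these demands, but they describe rather simple channels. Inside a monomial every bit is either fixed or free, so a term cannot express even a checksum or a repeated field. Moreover, the known learner needs all admissible documents to be about equally likely. We ask how far these two restrictions can be lifted.

**Learning Few Terms from Positive Samples: Known Results.** Monomials can be learned without false positives under every distribution [19]. For $k\ge2$ terms, distribution-free proper learning is infeasible [17,18]. Ben-David et al. [3] recently characterized distribution-free proper learning from positive samples, allowing false positives and disregarding running time.

A distribution is *$q$-bounded* if the probabilities of any two points of its support differ by a factor of at most $q$. For such distributions Flammini et al. [11] learned 2-term DNF from positive samples. Ernst, Liśkiewicz and Reischuk [9, Theorem 1] gave a polynomial-time proper learner without false positives for every fixed $k$; see [15] for the full version. The sample bound in [9] is

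$$\varepsilon^{-1}qk\,2^{3k+1}\big((2n)^{k+1}+\ln(2/\delta)\big)+48\varepsilon^{-2}\ln(2^{k^2+2}/\delta).\tag{1}$$

The algorithms of De et al. [8] for DNF and of Chen and Moitra [6] for mixtures of subcubes handle more terms. They approximate a distribution and do not exclude false positives.

For terms given by linear equations, the closest work is that of Chen, De and Vijayaraghavan [5]. They recover two incomparable subspaces of $\mathbb F_2^n$ from a mixture of their uniform distributions, using quadratic polynomials that vanish on the samples. Vanishing polynomials were used earlier for real subspaces [20] and for parities with structured noise [2].

**Our Contribution.** Let a term be a conjunction of literals and of constraints from a set $\Gamma$ of Boolean relations, applied to literals or constants. We prove three results.

1. If $\Gamma$ is a finite set of affine relations, or consists of all linear equations, then $k$-term formulas are properly learnable without false positives in polynomial time for every fixed $k$ (Theorem 1). It suffices that the probabilities are bounded from below within each term. The number of samples is
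$$O\Big(\varepsilon^{-1}qk\,2^k\big(\textstyle\binom{n}{\le k}+\log(k/\delta)\big)\Big).$$
Although the class is much larger, this improves on (1) by a factor of order $n$ and has no $\varepsilon^{-2}$ term.
2. Ordinary $k$-term DNF formulas are learnable in the same sense under every product distribution conditioned on the target, with no bound on the biases. Locally bounded perturbations are allowed (Theorem 2). For these distributions $q$ can be exponential or larger.
3. If $\Gamma$ is finite and not affine, then proper learning without false positives needs $2^{\Omega(n)}$ uniform samples for every fixed $k\ge2$ (Theorem 3). No complexity assumption is involved.

Each of the first two results contains the learnability theorem of [9]. The first and third form a dichotomy, whose boundary is the one that Creignou and Hermann [7] found for counting solutions.

We keep the plan of [9]: first compute a set that certainly lies inside the target, then extract terms from it. The extraction needs new ideas. A point in a subcube has only $n$ directions to explore, whereas a point in an affine subspace has exponentially many. In addition, partly observed terms add irregular pieces to the certified set. We deal with both problems by a local search whose steps are computed from derivatives of polynomials.

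**Table 1.** Polynomial-time proper learning from positive samples without false positives, for fixed $k\ge2$.

| Terms are conjunctions of | Distribution | Learnable |
|---|---|---|
| literals | $q$-bounded | yes [9] |
| literals | product, $\lambda$-near-product | yes (Theorem 2) |
| constraints from a finite affine $\Gamma$ | $q$-bounded, $q$-dense | yes (Theorem 1) |
| arbitrary linear equations | $q$-bounded, $q$-dense | yes (Theorem 1) |
| constraints from any other finite $\Gamma$ | uniform | no (Theorem 3) |

## 2 Preliminaries

We identify $\{0,1\}^n$ with $\mathbb F_2^n$ and a formula with its set of satisfying assignments. A *flat* is a nonempty affine subspace, and $\operatorname{aff}$ denotes the affine hull.

A *language* $\Gamma$ is a set of Boolean relations. A *constraint* is a relation of $\Gamma$ applied to literals or constants, with repetitions allowed. We always include the unary relation $\{1\}$ in $\Gamma$, so literals are constraints. A *$\Gamma$-term* is a conjunction of constraints. A *$k$-term $\Gamma$-DNF* is a disjunction of at most $k$ such terms. The smallest language gives ordinary DNF.

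The language $\Gamma$ is *affine* if each of its relations is the solution set of a linear system over $\mathbb F_2$. We write $\Gamma_\oplus$ for the language of all linear equations. Its nonempty terms are exactly the flats.

A point is *private* to a term of a formula if it lies in that term and in no other. A formula is *non-redundant* if every term has a private point.

The learner receives independent samples from a distribution $D$ whose support is the target $C$. The *error* of a hypothesis $H$ is $D(C\setminus H)$. As in [9], learning *without false positives* means that $H\subseteq C$ always holds and that the error is less than $\varepsilon$ with probability at least $1-\delta$. Throughout, $k\ge2$ and $0<\varepsilon,\delta<1$.

**Definition 1.** Let $q,\lambda\ge1$ and let $D$ have support $C$.

- $D$ is *$q$-dense* for a formula representing $C$ if $D(x)\ge D(A)/(q|A|)$ for every term $A$ and every $x\in A$.
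- $D$ is *$\lambda$-near-product* if there is a product distribution $\mu=\mu_1\times\dots\times\mu_n$ of full support such that $D(x)/D(y)\le\lambda\,\mu(x)/\mu(y)$ for all $x,y\in C$ at Hamming distance 1.

A $q$-bounded distribution is both $q$-dense and $q$-near-product. A $q$-dense distribution may have large point masses, and it may give equal weight to terms of very different sizes. Near-product distributions include Ising models conditioned on $C$, with arbitrary external fields and bounded total interaction per variable. The learner knows $q$ or $\lambda$, but not $\mu$.

Polynomials are multilinear over $\mathbb F_2$. Those of degree at most $d$ form a space of dimension $M_d=\binom n{\le d}$. Restriction to a flat, by an affine parametrization, does not increase the degree. We use the standard fact that a polynomial of degree at most $d$ which does not vanish on a flat equals 1 on at least a $2^{-d}$ fraction of it.

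## 3 Learning Generalized k-term DNF from Positive Samples

For a sample $S$, let $I(S)$ be the space of polynomials of degree at most $k$ that vanish on $S$. Let $Z=Z(S)$ be the set of their common zeros. Gaussian elimination yields a basis of $I(S)$. By restricting this basis to a flat $E$, we can decide whether $E\subseteq Z$ in time $n^{O(k)}$.

**Lemma 1.** *Let $C$ be a union of at most $k$ flats $A_j$.*

*(a) If $S\subseteq C$, then $Z(S)\subseteq C$.*

*(b) Let $x$ be private to $A_i$. There is a flat $G\ni x$, defined by at most $k-1$ equations, that is disjoint from all other $A_j$. Every flat $F$ with $x\in F\subseteq C$ satisfies $\dim F-\dim(F\cap A_i)\le k-1$.*

*Proof.* If $x\notin A_j$, there is a polynomial $\ell_j$ of degree 1 that vanishes on $A_j$ and has $\ell_j(x)=1$. For $x\notin C$, the product of all $\ell_j$ lies in $I(S)$ and equals 1 at $x$. This proves (a). For (b), define $G$ by $\ell_j=1$ for $j\ne i$. Then $x\in F\cap G\subseteq F\cap A_i$. □

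**Computing Large Flats from Vanishing Polynomials.** Given a flat $E$ and a point $x\in E\cap Z$, we want the flats through $x$ that lie in $Z$ and have small codimension in $E$. A related task for formal polynomials arises in circuit reconstruction [14].

Regard $E$ as a vector space with origin $x$. For a polynomial $f$ on $E$ put
$$\Delta_uf(y)=f(y+u)+f(y),\qquad \operatorname{Stab}(f)=\{u:\Delta_uf=0\}.$$
The set $\operatorname{Stab}(f)$ is a subspace, and $\Delta_uf$ depends only on $u$ modulo this subspace. If $f$ is nonconstant, then $\operatorname{Stab}(f)\ne E$ and every $\Delta_uf$ has smaller degree than $f$.

We can compute a subspace $U$ with $U\cap\operatorname{Stab}(f)=\{0\}$ such that
$$\dim U=k,\qquad\text{or}\qquad \dim U<k\ \text{ and }\ E=U\oplus\operatorname{Stab}(f).\tag{2}$$
Start with $U=\{0\}$ and run through a basis of $E$. Adjoin a basis vector $e$ whenever $e+U$ misses $\operatorname{Stab}(f)$, and stop if the dimension reaches $k$. Each step takes at most $2^k$ identity tests. If dimension $k$ is not reached, the vectors $e+u\in\operatorname{Stab}(f)$ found for the rejected $e$ span $\operatorname{Stab}(f)$.

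```
Cut(f):                     // f ≠ 0 on E, f(0) = 0
  compute U as in (2)
  if dim U < k then list Stab(f)
  for each nonzero u ∈ U with f(u) = 0: list all members of Cut(Δ_u f)

Flats(E, x, r):             // x ∈ E ∩ Z
  if E ⊆ Z then return {E}
  if r = 0 then return ∅
  choose f ∈ I(S) not vanishing on E; restrict it to E, with origin x
  return the union of Flats(E', x, r−1) over all E' ∈ Cut(f)
```
**Algorithm 1.** We abbreviate $\mathtt{Flats}(E,x,k-1)$ by $\mathtt{Flats}(E,x)$.

**Lemma 2.** *In time $2^{O(k^3)}n^{O(k)}$, $\mathtt{Flats}(E,x)$ lists at most $2^{k^3}$ flats through $x$ inside $E\cap Z$. Every flat $B$ with $x\in B\subseteq E\cap Z$ and $\dim E-\dim B\le k-1$ is contained in one of them.*

*Proof.* Every polynomial passed to $\mathtt{Cut}$ is nonzero and vanishes at 0, so it is nonconstant. Hence all listed subspaces are proper, and the recursion has at most $k$ levels. Each call has fewer than $2^k$ children, so there are at most $2^{k^2}$ calls.

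Suppose that $f$ vanishes on a subspace $B$ of codimension less than $k$. We show by induction on $\deg f$ that a member of $\mathtt{Cut}(f)$ contains $B$. If $\dim U<k$ and $B\subseteq\operatorname{Stab}(f)$, this is immediate. Otherwise there are $v\in B$ and a nonzero $u\in U$ with $\Delta_uf=\Delta_vf$:

- If $\dim U=k$, take $u=v\ne0$ in $U\cap B$.
- If $\dim U<k$, take $v\in B\setminus\operatorname{Stab}(f)$ and let $u$ be its component in $U$.

The nonzero polynomial $\Delta_uf$ vanishes on $B$, and in particular $f(u)=0$. So it is passed to a recursive call, to which induction applies.

Thus, as long as $E\not\subseteq Z$, some branch of $\mathtt{Flats}$ keeps $B$ and lowers its codimension. This proves the containment. The depth is at most $k-1$, which gives the bounds. □

**Learning Candidate Terms.** Let $\Gamma$ be finite and affine, or $\Gamma=\Gamma_\oplus$. Fix a non-redundant $k$-term $\Gamma$-DNF for $C$, and samples $S,T\subseteq C$.

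**Definition 2.** A pair $(A,x)$ is *good* if $A$ is a term of this formula, $A\subseteq Z(S)$, $\operatorname{aff}(T\cap A)=A$, and $x\in T$ is private to $A$.

For $x\in T\cap Z$ we compute a flat $F_x$ by local search, starting with $F=\{x\}$. For every set $Y$ of at most $k$ points of $T$, call $\mathtt{Flats}(\operatorname{aff}(F\cup Y),x)$. If some returned flat has larger dimension than $F$, replace $F$ by it and repeat. After at most $n$ replacements the search stops, and $F_x$ is its last flat. The exchange argument below is similar in spirit to the one for sparse-dense partitions of graphs [10].

**Lemma 3.** *If $(A,x)$ is good, then both $A$ and $F_x$ have codimension at most $k-1$ in $\operatorname{aff}(F_x\cup A)$.*

*Proof.* Write $F=F_x$ and $r=\dim F-\dim(F\cap A)$. Since $x\in F\subseteq Z\subseteq C$, Lemma 1 gives $r\le k-1$. Also
$$\dim\operatorname{aff}(F\cup A)=\dim A+r.$$
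It therefore suffices to show $\dim F\ge\dim A$.

Suppose not. Then $\dim(F\cap A)+r+1\le\dim A$. Since $T\cap A$ spans $A$, there is a set $Y\subseteq T\cap A$ of $r+1$ points such that $B=\operatorname{aff}((F\cap A)\cup Y)$ has dimension $\dim F+1$. We have $x\in B\subseteq A\subseteq Z$. The flat $\operatorname{aff}(F\cup Y)$ has dimension at most $\dim F+r+1$, so $B$ has codimension at most $r$ in it. By Lemma 2 the search would have found a larger flat, a contradiction. □

So $F_x$ is within a bounded number of dimensions of $A$, whatever else $Z$ contains. The next procedure converts such approximations into terms of the required language.

**Lemma 4.** *There is a procedure $\mathtt{Terms}(E,x)$ that, for a flat $E$ and $x\in E\cap Z$, lists at most $L$ many $\Gamma$-terms inside $Z$. If $(A,x)$ is good and $\dim E-\dim(E\cap A)\le k-1$, one of them contains $E\cap A$. Here $L=2^{k^3}$ for $\Gamma_\oplus$ and for ordinary DNF, and $L=n^{O(k)}$ for every fixed finite affine $\Gamma$. The running time is $2^{O(k^3)}n^{O(k)}$.*

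*Proof.* For $\Gamma_\oplus$ use $\mathtt{Flats}(E,x)$.

For finite affine $\Gamma$ there are polynomially many constraints. For each choice of at most $k-1$ of them, intersect them with $E$ to obtain $B$. Form the conjunction of all constraints valid on $B$, and list it if it lies in $Z$. When the constraints of $A$ are imposed on $E$ one by one, each either changes nothing or lowers the dimension. Hence some choice gives $B=E\cap A$. The resulting term contains $E\cap A$ and lies in $A\subseteq Z$.

For ordinary DNF let $e_j$ be the unit vectors and put $E'=x+\operatorname{span}\{e_j:x+e_j\in Z\}$. Then $A\subseteq E'$. We use an observation familiar from query learning [4]. If $j$ is fixed in $A$ and $x+e_j\in Z$, then $x$ violates some other term at variable $j$ only. There are at most $k-1$ such $j$. Hence some $F\in\mathtt{Flats}(E',x)$ contains $A$. For each $F$ in this list, output the subcube $x+\operatorname{span}\{e_j:x+e_j\in F\}$. It lies in $F$, and it contains $A$ if $F$ does. □

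In Algorithm 2 all random choices are uniform. A choice from an empty list yields the empty set.

```
Input: ε, δ, k, q, sampling oracle
γ ← ε/(8kq·2^k);   Λ ← ln((3k+3)/δ)
draw S of size N₁ = ⌈(2M_k + 8Λ)/γ⌉
draw T of size N₂ = ⌈(2M₁ + 8Λ)/γ + 24(k(n+1)² + Λ)/ε⌉
compute I(S), and F_x for every x ∈ T ∩ Z
for each h ∈ {1,…,k} and each (x₁,…,x_h) ∈ (T ∩ Z)^h:
  perform ⌈(2kL)^(k²)·Λ⌉ independent trials of the following:
    for i = 1,…,h:  E_i ← F_{x_i};  H_i ← random member of Terms(E_i, x_i)
    repeat k² times:
      if H₁ ∨ … ∨ H_h misses at most εN₂/2 samples of T then return it
      choose a random missed sample z and a random i ∈ {1,…,h}
      E_i ← aff(E_i ∪ {z});  H_i ← random member of Terms(E_i, x_i)
return the empty disjunction
```
**Algorithm 2.** The learner for $k$-term $\Gamma$-DNF.

**Theorem 1.** *Let $\Gamma$ be a finite affine language or $\Gamma_\oplus$. Algorithm 2 properly learns $k$-term $\Gamma$-DNF formulas without false positives over $q$-dense distributions, and hence over $q$-bounded ones. It draws*
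$$O\big(\varepsilon^{-1}qk\,2^k\,(M_k+\log(k/\delta))\big)$$
*positive samples. For constant $k$ its running time is polynomial in $n$, $q$, $1/\varepsilon$ and $\log(1/\delta)$. For $\Gamma_\oplus$ and for ordinary DNF the time is $2^{O(k^5)}(nq\varepsilon^{-1}\log(2/\delta))^{O(k)}$.*

**Correctness Proof.** We need two sampling estimates. Call a flat $B$ *$\gamma$-visible* if $D(B\cap\{f=1\})\ge\gamma$ for every $f$ of degree at most $k$ that does not vanish on $B$.

**Lemma 5.** *Let $B$ be $\gamma$-visible and $d\le k$. Draw $N\ge(2M_d+8\ln(1/\beta))/\gamma$ samples. With probability at least $1-\beta$, every polynomial of degree at most $d$ that vanishes on the samples in $B$ vanishes on $B$.*

*Proof.* Consider the space of polynomial functions on $B$ of degree at most $d$ that vanish on the samples seen in $B$ so far. Its dimension starts at no more than $M_d$. While it is nonzero, the next sample lowers it with probability at least $\gamma$. So the failure probability is at most $\Pr[\operatorname{Bin}(N,\gamma)<M_d]\le e^{-\gamma N/8}\le\beta$. □

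**Lemma 6.** *Draw $N\ge24(k(n+1)^2+\ln(1/\beta))/\varepsilon$ samples. Each of the following holds with probability at least $1-\beta$.*

*(a) Every union of at most $k$ flats with error at least $\varepsilon$ misses more than $\varepsilon N/2$ samples.*

*(b) A fixed set of probability at most $\alpha$, where $\alpha\ge\varepsilon/8$, contains at most $2\alpha N$ samples.*

*Proof.* A flat is spanned by $n+1$ points, so there are at most $2^{k(n+1)^2}$ unions. By Chernoff's bounds each violates (a) with probability at most $e^{-\varepsilon N/8}$, and (b) fails with probability at most $e^{-\alpha N/3}$. □

*Proof of Theorem 1.* Every output is a $k$-term $\Gamma$-DNF inside $Z$, and $Z\subseteq C$ by Lemma 1. The sample bound follows from $(n+1)^2\le3M_k$. The time bounds follow from Lemmas 2 and 4, since the algorithm enumerates only tuples of at most $k$ samples from $T$.

It remains to bound the error. Deleting redundant terms preserves $q$-density, so we may assume that the target formula is non-redundant. Let $A_1,\dots,A_h$ be its *heavy* terms, those with $D(A_i)\ge\varepsilon/(8k)$. The probability outside their union is at most $\varepsilon/8$. A heavy term $A$ is $\gamma$-visible, since for $f$ as in the definition,
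$$D(A\cap\{f=1\})\ge 2^{-k}|A|\cdot\frac{D(A)}{q|A|}\ge\gamma .$$

Put $\beta=\delta/(3k+3)$. For a heavy term $A$, each of the following fails with probability at most $\beta$.

- $A\subseteq Z(S)$, by Lemma 5 with $d=k$.
- $T\cap A$ spans $A$, by Lemma 5 with $d=1$.
- $T$ contains a private point of $A$. Indeed, the flat $G$ of Lemma 1(b) has an indicator of degree at most $k-1$, so $D(A\cap G)\ge\gamma$.

Together with Lemma 6, we get the following with probability at least $1-(3k+2)\beta$. There are good pairs $(A_i,x_i)$ for $i\le h$. At most $\varepsilon N_2/4$ samples of $T$ lie outside the heavy terms. Every hypothesis that passes the test has error less than $\varepsilon$. Fix such $S$ and $T$. We show that some trial passes the test with probability at least $1-\beta$.

Consider a trial for $(x_1,\dots,x_h)$, and put $E_i^*=\operatorname{aff}(F_{x_i}\cup A_i)$. Say that the trial is *on track* if
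$$F_{x_i}\subseteq E_i\subseteq E_i^*\quad\text{and}\quad E_i\cap A_i\subseteq H_i\qquad\text{for all }i.$$
By Lemma 3, the first condition implies
$$\dim E_i-\dim(E_i\cap A_i)=\dim E_i^*-\dim A_i\le k-1.$$
By Lemma 4, a fresh choice of $H_i$ then satisfies the second condition with probability at least $1/L$. In particular, the trial starts on track with probability at least $L^{-k}$.

Suppose that the trial is on track and the test fails. At least half of the missed samples lie in heavy terms, so $z\in A_i$ with probability at least $1/(2k)$. In that case $z\in E_i^*$. Also $z\notin E_i$, because $E_i\cap A_i\subseteq H_i$. Thus, with probability at least $1/(2kL)$, the trial stays on track and $\sum_i\dim E_i$ increases.

By Lemma 3 this sum can increase at most $k(k-1)$ times on track. After that many increases the test cannot fail. So the trial returns a hypothesis with probability at least
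$$L^{-k}(2kL)^{-k(k-1)}\ge(2kL)^{-k^2}.$$
All trials for this tuple fail with probability at most $e^{-\Lambda}=\beta$. The total failure probability is at most $\delta$. □

**Product Distributions.** We return to ordinary DNF. Under strongly biased distributions, even a term of large probability need not lie in $Z$ after polynomially many samples. We therefore certify suitable subcubes of the terms. As in [11], candidates are generated from positive samples first and tested afterwards. A much larger positive sample takes the place of the negative samples used there.

**Theorem 2.** *For constant $k$, ordinary $k$-term DNF formulas are properly learnable without false positives over $\lambda$-near-product distributions, in time polynomial in $n$, $\lambda$, $1/\varepsilon$ and $1/\delta$.*

*Proof.* Put $\beta=\delta/6$, $\theta=\varepsilon/(8kn\lambda)$ and $\tau_0=\varepsilon/8$. For $r=1,\dots,k$ define
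$$m_r=\Big\lceil\frac{2\lambda n^{k-1}}{\theta\,\tau_{r-1}}\ln\frac{2nk}{\beta}\Big\rceil,\qquad \tau_r=\frac{\beta}{m_r}\le\frac{\tau_{r-1}}2 .$$
Let $\theta'=\beta/(\lambda nk\,m_k)\le\theta$ and $\gamma=\tau_k(\theta'/\lambda)^k/4$.

*The learner.* For each $r$, draw a sample $T_r$ of size $m_r$. For every conjunction $G$ of at most $k-1$ literals that meets $T_r$, take the smallest subcube containing $T_r\cap G$. Every subcube obtained from it by freeing a subset of the variables of $G$ is a candidate.

Next draw $S$ of size $\lceil(2M_k+8\ln(k/\beta))/\gamma\rceil$, and keep only the candidates inside $Z(S)$. Finally, draw a test sample of the size in Lemma 6. Output a union of at most $k$ kept candidates that misses at most an $\varepsilon/2$ fraction of it. If there is none, output the empty disjunction. For constant $k$ all sizes are polynomial, and Lemma 1 excludes false positives.

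*Conditional probabilities.* If a variable $j$ is free in a subcube $B\subseteq C$, then
$$\mu_j(b)/\lambda\le D(x_j=b\mid B)\le\lambda\mu_j(b)\qquad(b\in\{0,1\}).\tag{3}$$
For a subcube of dimension 1 this follows from Definition 1, and the general case follows by averaging. Call the value $b$ of variable $j$ *rare* if $\mu_j(b)<\theta$. Each variable has at most one rare value. For a term $A$, let $A^\circ$ be the subcube of $A$ in which no free variable of $A$ takes a rare value. By (3),
$$D(A\setminus A^\circ)\le\varepsilon D(A)/(8k).\tag{4}$$

*Choosing a scale.* Let $u_r$ be the least probability left uncovered by at most $r$ terms of the target. Then $u_0=1$ and $u_k=0$. Take the least $r\ge1$ with $u_r<\tau_r$, and a subformula $\psi$ attaining $u_r$.

Removing a term $A$ from $\psi$ leaves probability at least $u_{r-1}\ge\tau_{r-1}$ uncovered. So the points private to $A$ in $\psi$ have probability at least $\tau_{r-1}/2$. Each such point violates a literal of every other term of $\psi$, and there are at most $n^{k-1}$ ways to select these literals. Hence there is a conjunction $G_A$ of at most $k-1$ literals, disjoint from the other terms of $\psi$, with
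$$D(A\cap G_A)\ge\tau_{r-1}/(2n^{k-1}).$$

Each of the following statements fails with probability at most $\beta$.

1. $T_r\subseteq\psi$. This uses $m_ru_r\le\beta$.
2. For every term $A$ of $\psi$, the set $T_r\cap A\cap G_A$ is nonempty and shows every non-rare value of every variable free in $A\cap G_A$. At most $2nk$ events have to be observed. By (3), each has probability at least $\tau_{r-1}\theta/(2\lambda n^{k-1})$ per sample.
3. For every term $A$ of $\psi$, no point of $T_r\cap A$ gives a free variable $j$ of $A$ a value $b$ with $\mu_j(b)<\theta'$. By (3), this fails with probability at most $m_rkn\lambda\theta'\le\beta$.

Assume all three. Then $T_r\cap G_A\subseteq A$. In the smallest subcube containing this set, free each variable of $G_A$ that is free in $A$ and whose opposite value is not rare. The resulting candidate $B_A$ satisfies $A^\circ\subseteq B_A\subseteq A$. Both values of each of its free variables have $\mu$-probability at least $\theta'$. By (4), $D(B_A)\ge D(A)/2\ge\tau_k/4$.

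*Certification.* Let $f$ have degree at most $k$ and not vanish on $B_A$. Take a monomial of highest degree in $f|_{B_A}$, with variable set $J$. For every setting of the other free variables, some setting of $J$ makes $f=1$. By repeated use of (3), this setting has conditional probability at least $(\theta'/\lambda)^k$. So $B_A$ is $\gamma$-visible.

By Lemma 5, all $B_A$ are kept with probability at least $1-\beta$. By (4), their union has error at most $u_r+\varepsilon/8\le\varepsilon/4$. By Lemma 6, except with probability $2\beta$, this union passes the test and every union that passes has error less than $\varepsilon$. The total failure probability is at most $6\beta=\delta$. □

**A Negative Result.** Beyond affine languages, learning fails even with unlimited time, larger hypotheses and occasional false positives.

**Theorem 3.** *Let $\Gamma$ be finite and not affine, and let $2\le K\le2^{\sqrt n}$. Suppose that a learner, given uniform positive samples of any nonempty 2-term $\Gamma$-DNF $C$, outputs with probability at least $2/3$ a $K$-term $\Gamma$-DNF $H\subseteq C$ of error less than $1/2$. Then it needs $2^{\Omega(n/\log K)}$ samples, where the constant depends only on $\Gamma$.*

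Let $a$ be the largest arity in $\Gamma$. The first lemma is a variant of a standard step in counting dichotomies [7]. We include a proof because we cannot project variables away.

**Lemma 7.** *Substituting constants into a non-affine relation can produce a relation with exactly three tuples.*

*Proof.* Substitute constants as long as the relation stays non-affine, and call the result $R$. No coordinate is constant on $R$, and every further substitution gives an affine relation. Split $R$ by its first coordinate into flats $R_0,R_1$ with direction spaces $V_0,V_1$. These spaces differ, since over $\mathbb F_2$ the union of two translates of a subspace is a flat.

Let $v\in V_0\triangle V_1$, say $v\in V_0\setminus V_1$. For $y\in R_0$ and $z\in R_1$, the tuples $y$, $y+v$, $z$ lie in $R$, but their sum does not. By minimality there is no coordinate on which all three agree. So $v_j=0$ implies $y_j\ne z_j$ for all such $y,z$, and then coordinate $j$ is constant on each of $R_0$ and $R_1$. Thus every vector of $V_0\cup V_1$ has its support inside that of $v$.

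This holds for every $v\in V_0\triangle V_1$, so that set consists of a single vector $v$. If $w\in V_0\cap V_1$, then $v+w\in V_0\triangle V_1$, so $w=0$. The two spaces are therefore $\{0\}$ and $\{0,v\}$, and $|R|=3$. □

Each coordinate of this relation distinguishes one tuple from the other two. At least two tuples are distinguished in this way, since the tuples are distinct. Negate arguments so that the remaining tuple is zero, and identify equal columns. This gives a constraint $\operatorname{Ex}(u,v)$ expressing $\neg(u\wedge v)$, possibly with a third variable that is forced to equal $u\vee v$. Each use of $\operatorname{Ex}$ gets a fresh third variable if one is needed.

A *block* has variables $y_i$ and $u_{il}$, for $i\le2a+1$ and $l\le m$, together with these auxiliary variables. Impose the constraints
$$\operatorname{Ex}(y_i,y_j)\quad(i<j),\qquad \operatorname{Ex}(\neg y_i,u_{il})\quad(\text{all }i,l).$$
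A block has $\Theta(m)$ variables. One solution, called $o$, has all $y_i$ and $u_{il}$ equal to 0. The other solutions form disjoint sets $Q_1,\dots,Q_{2a+1}$ of size $2^m$. In $Q_i$ we have $y_i=1$, the bits $u_{i1},\dots,u_{im}$ are free, and all other $y$ and $u$ are 0. Each $Q_i$ is a $\Gamma$-term.

A variable can differ from its value at $o$ in at most two of the sets $Q_i$. So any $a$ variables agree with $o$ throughout some $Q_i$. Hence every constraint valid on all $Q_i$ is valid at $o$, and the union of all $Q_i$ is not a $\Gamma$-term.

Let $r\ge2$ be least such that $Q=Q_1\cup\dots\cup Q_r$ is not a $\Gamma$-term, and put $P=Q\cup\{o\}$. These sets have the following properties.

- **(P1)** $P$ is a $\Gamma$-term and $Q$ is a union of two $\Gamma$-terms. For $P$, add the literals $\neg y_i$ for $i>r$. For $Q$, use the minimality of $r$.
- **(P2)** A constraint on $s$ blocks that holds on $Q^s$ holds on $P^s$. For $s=1$, a counterexample would define $Q$ when added to the term for $P$. For larger $s$, replace $Q$ by $P$ in one block at a time, treating the other blocks as constants.
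- **(P3)** A constraint that fails somewhere on $Q^s$ fails on at least a fraction $p=(4a+2)^{-a}$ of it. Indeed, it involves at most $a$ variables in at most $a$ blocks, each $Q_i$ is a $1/r$ fraction of $Q$, and on $Q_i$ every variable is constant or equals a free bit.

We now show that a term which excludes $o$ from many blocks is small. The proof uses the familiar alternative between many disjoint constraints and a small hitting set, as in [1].

**Lemma 8.** *Let $t\ge1$ be an integer. Let $A$ be a $\Gamma$-term on $s$ blocks, each of whose constraints involves at most $b$ blocks. Let $J$ be a set of more than $abt$ blocks such that no point of $A\cap P^s$ equals $o$ in a block of $J$. Then $|A\cap Q^s|\le(1-p)^t|Q|^s$.*

*Proof.* Delete all constraints that hold on $Q^s$. By (P2), this does not change $A\cap P^s$. Some constraint remains, since $J\ne\emptyset$. If a remaining constraint involves no block, it is false and we are done. This covers $b=0$, and we continue by induction on $b$.

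If $t$ remaining constraints involve pairwise disjoint sets of blocks, the claim follows from (P3) and independence. Otherwise a maximal disjoint family gives a set $W$ of at most $at$ blocks that meets every constraint. Fix the blocks of $W$ to arbitrary values in $Q$. The resulting term satisfies the hypothesis with $b-1$ and $J\setminus W$. Apply induction and average over the fixed values. □

*Proof of Theorem 3.* Put $t=\lceil p^{-1}\ln(4K)\rceil$ and $s=2a^2t+1$. Choose $m$ maximal such that $s$ blocks fit into $n$ variables. For large $n$ we have $m=\Theta(n/\log K)$ and $s2^{-m}\le1/4$. Unused variables are fixed to 0 in all targets and replaced by 0 in hypotheses.

For $j\le s$ let
$$C_j=\{x\in P^s:\text{block }j\text{ of }x\text{ lies in }Q\}.$$
By (P1), this is a 2-term $\Gamma$-DNF. A uniform point of $C_j$ lies outside $Q^s$ with probability at most $s2^{-m}$, and otherwise it is uniform on $Q^s$.

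Suppose that the learner uses at most $2^m/(6s)$ samples. Run it on uniform samples from $Q^s$. For each $j$, its output is a successful hypothesis for $C_j$ with probability at least $2/3-1/6=1/2$. Hence some output $H$ is successful for all $j$ in a set $J$ of size at least $s/2>a^2t$.

Lemma 8 with $b=a$ applies to every term of $H$. So $H$ covers at most a fraction $K(1-p)^t\le1/4$ of $Q^s$. It then covers at most a fraction $1/4+s2^{-m}\le1/2$ of each $C_j$, which contradicts its success.

The learner therefore needs more than $2^m/(6s)$ samples. This is $2^{\Omega(n/\log K)}$, because $s=O(\sqrt n)$ and $m=\Omega(\sqrt n)$. □

**Corollary 1.** *Fix a finite language $\Gamma$ and $k\ge2$. If $\Gamma$ is affine, then $k$-term $\Gamma$-DNF formulas are properly learnable without false positives from $q$-bounded positive samples in polynomial time. Otherwise this task needs $2^{\Omega(n)}$ samples, even for $q=1$.*

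The condition $k\ge2$ is necessary. A single term over any finite language is learned by keeping all constraints that the samples satisfy, as in [19].

## 4 Learning Affine Channels for Steganography

Unions of flats suit embedding, because a linear hash condition only adds equations to each term. We describe the consequence for one document and a fresh key.

Let the channel be uniform on an unknown $k$-term $\Gamma_\oplus$-DNF $C$ with $|C|\ge2^\eta$. The key is a uniformly random pair $(W,c)\in\mathbb F_2^{b\times n}\times\mathbb F_2^b$. To send $\omega\in\mathbb F_2^b$, the encoder learns $H$ with Algorithm 2 and outputs a uniform point of $H\cap\{x:Wx+c=\omega\}$. If this set is empty, it outputs a fresh sample of the channel. The decoder computes $Wx+c$.

**Theorem 4.** *Let $\zeta=\frac12\sqrt{2^{b-\eta}/(1-\varepsilon)}$. For constant $k$ the encoder runs in expected polynomial time and always outputs a point of $C$. For every message, decoding fails with probability at most $\delta+\zeta$, and the output has statistical distance at most $\delta+\varepsilon+\zeta$ from the channel distribution.*

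*Proof.* The encoder samples from a union of at most $k$ flats by the method of [13]. It picks a flat with probability proportional to its size and a uniform point in it, and accepts if the point lies in no earlier flat. The acceptance probability is at least $1/k$.

Always $H\subseteq C$, and $|H|\ge(1-\varepsilon)|C|$ except with probability $\delta$. Fix such an $H$. For uniform $x\in H$, the leftover hash lemma [12] states that $(W,Wx)$ is within distance $\frac12\sqrt{2^b/|H|}\le\zeta$ of uniform. The pair $(W,\omega+c)$ used by the encoder is uniform. If it were distributed as $(W,Wx)$, the encoder would never meet an empty set and would output a uniform point of $H$. Finally, the uniform distributions on $H$ and $C$ are within distance $\varepsilon$. □

## 5 Conclusions

For a constant number of terms, proper learning without false positives extends from subcubes to arbitrary affine subspaces. Among finite constraint languages it extends to exactly the affine ones. For ordinary DNF, the global bound on probability ratios can be replaced by a local bound relative to an arbitrary product distribution.

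The exponents of our running times grow with $k$, so we do not settle the question of [9] about log-term DNF. We also do not claim that our sample bound is optimal for ordinary DNF. Finally, the proof of Theorem 3 applies constraints to negated variables. If this is forbidden, languages such as the one containing only implication need a separate analysis.
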